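\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Boasting, hiring and firing -- cheap talk in a signaling game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hiring-and-firing game of Ekstr\"om and Tolonen-Weckstr\"om when the employee may add to the salary claim a costless and unverifiable statement about their capacity. The capacity has any bounded distribution that lies above the low salary, has mass on both sides of the high salary, and has no atom there. We show that there is an equilibrium in which the employees who are worth the high salary state their capacity exactly, and that all such equilibria have the same payoffs. For smooth positive densities that satisfy an explicit condition, we determine the equilibrium from two differential equations. Each statement is then made by just two types, the weaker of two bluffers makes the larger boast, and the employer fires when revenues fall to a straight line. For densities bounded above and below, and small noise $\sigma$, the statement reduces the loss of a strong employee from at least $e^{-C/\sigma}$ to at most $e^{-c/\sigma^2}$.
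\end{abstract}

\section{Introduction}\label{intro}

Besides naming a salary, job candidates say how good they are. Such a statement costs nothing and cannot be checked at the hiring time. Moreover, once the salary is fixed, all candidates want the same thing, namely to be kept as long as possible. One may therefore expect the statement to be ignored. However, an employer who hears an ambitious statement may both demand a high long-run output and forgive a poor start, and candidates of different capacities value this combination differently.

In the game introduced by Ekstr\"om and Tolonen-Weckstr\"om \cite{ET}, the capacity takes two values and the salary claim is the only signal. We ask how much a free statement can reveal in that game when more capacities are possible, and who imitates whom. Informally, the rules are the following.
\begin{itemize}
\item[(i)] The employee (Player~1) privately knows their capacity $\mu$, which is drawn from a commonly known bounded distribution.
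\item[(ii)] At time $0$, Player~1 claims one of two salaries $c_0<c_1$, and also states a number. The number enters neither player's payoff.
\item[(iii)] The employer (Player~2) observes the claim, the statement and the revenues $X_t=\mu t+\sigma W_t$, and chooses a firing time. Player~2 cannot commit to a firing rule beforehand.
\item[(iv)] Until the firing time, Player~1 collects the salary and Player~2 collects the revenues less the salary. Both discount at rate $r$.
\end{itemize}
As in \cite{ET}, every employee is worth the low salary, and some but not all are worth the high one. We call an employee {\em strong} if $\mu>c_1$ and {\em weak} if $\mu<c_1$, and we assume that $\P(\mu=c_1)=0$. A perfect Bayesian equilibrium (PBE) is called {\em candid} if the strong employees claim $c_1$ and state their true capacity.

Our main result, Theorem~\ref{main}, determines the candid PBE when $\mu$ has a positive $C^1$ density $p$ on a compact interval and
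\begin{equation}\label{cond0}
\log\frac{c_1}{c_1-c_0}\ \ge\ 1+\sigma\sqrt{2r}\,\max\,(p'/p)^+ .
\end{equation}
For a non-increasing density this reads $c_0\ge(1-1/e)c_1$, whatever the values of $\sigma$ and $r$. The equilibrium is in pure strategies. The weakest employees may settle for $c_0$. Each of the other weak employees imitates exactly one strong employee, and the imitation is in {\em reverse order}: those just below $c_1$ claim to be just above it, and the weakest bluffer claims the highest capacity. After the statement, the employer is left with a two-point distribution. Thus a game with a continuum of types splits into a continuum of the two-point stopping problems solved in \cite{ET}.

Without any density assumption, we prove that a candid PBE exists, and that its payoffs and firing rules are unique (Theorems~\ref{exist} and \ref{unique}). For finitely many capacities in general position, every strong employee strictly prefers the truth (Theorem~\ref{strict}). Finally, for a density bounded above and below, the statement changes the order of a strong employee's loss as $\sigma\to0$ (Theorem~\ref{value}). The game also has equilibria in which statements are ignored, so our uniqueness results refer to the candid class.

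The literature on job market signaling begins with \cite{S}, and employer learning is added in \cite{AP} and \cite{DG}. There the signal is costly. Costless messages were studied in \cite{CS}, and Seidmann \cite{Se} showed that they can be effective even if all types of the sender rank the receiver's actions alike. For receivers who can partly verify a message, it is known that optimal mechanisms often need no commitment, see \cite{GR}, \cite{HKP} and \cite{BDL}. The work closest to ours in this direction is that of Hancart \cite{Ha}, who characterizes by a max--min problem the optimal menu of tests for an agent who wants to be accepted, and shows that commitment has no value. We borrow the saddle-point idea of these papers in Subsections~\ref{subexist}--\ref{subunique}. The contributions here are the explicit pairing, the uniqueness, the strict incentives and the small-noise rates, all of which use that the tests are stopping times of the revenue process.

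Menus of tests for agents with private beliefs about a binary state are designed, under commitment, in \cite{M} and \cite{SWB}. In our problem both the strong and the weak types may form a continuum, and the main task is to find out which types are tested against each other. Nested pairings arise in transport problems with concave costs \cite{McC}, and in persuasion by a sender who can commit \cite{KCW}. For sequential testing of a drift with a general prior we refer to \cite{EV}.

Section~\ref{sec2} formulates the game, and Section~\ref{sec3} treats the employer's problem for a given belief. In Section~\ref{sec4} we derive and verify the pairwise equilibrium. Section~\ref{sec5} covers general distributions and the comparison with the game without statements.

\section{Set-up}\label{sec2}

Let $W$ be a standard Brownian motion, let $\mu$ be an independent bounded random variable, and let $X_t=\mu t+\sigma W_t$, where $\sigma>0$. The discount rate is $r>0$. Denoting by $\underline\mu$ and $\overline\mu$ the endpoints of the support of $\mu$, we assume throughout that
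\begin{equation}\label{ass}
0<c_0\le\underline\mu<c_1<\overline\mu,\qquad \P(\mu=c_1)=0 .
\end{equation}
After the claim $c_0$ it is optimal never to fire, whatever the belief. We fix this response, so that a statement matters only together with the claim $c_1$.

It is convenient to change units. Put
\[
\theta:=\frac{\mu-c_1}{\sigma\sqrt{2r}},\qquad
Z_t:=\frac{\sqrt{2r}}{\sigma}\Big(X_{t/(2r)}-\frac{c_1t}{2r}\Big),\qquad
\kappa:=\frac{c_0}{c_1},\qquad \lambda:=-\log(1-\kappa).
\]
We call $\theta$ the {\em type}. Its law is denoted by $\nu$, and $I=[-\bar y,\bar x]$ is the convex hull of $\supp\nu$. Strong types are positive and weak types are negative. Given the type, $Z$ is a Brownian motion with drift $\theta$, whose law we denote by $\P_\theta$. The discount rate on the new time scale is $1/2$.

A {\em rule} is a possibly randomized stopping time $\tau\in[0,\infty]$ of $Z$. Rules that agree almost surely are identified. The discounted duration of the employment is
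\begin{equation}\label{D}
D_\tau(\theta):=1-\E_\theta\big[e^{-\tau/2}\big]
=\frac12\,\E_0\Big[\int_0^\tau e^{-t/2}e^{\theta Z_t-\theta^2t/2}\,dt\Big].
\end{equation}
Note that $D_\tau>0$ everywhere unless $\tau=0$. In units of $c_1/r$, type $\theta$ receives $\kappa$ from the low claim, and $D_\tau(\theta)$ from a high claim that is met by the rule $\tau$. In the latter case Player~2 receives a positive constant times $\theta D_\tau(\theta)$.

An {\em action} of Player~1 is either the low claim, or the high claim together with a statement $m\in\R$. A strategy of Player~1 is a Markov kernel from types to actions. A strategy of Player~2 is a family of rules $(\tau_m)_{m\in\R}$ such that $m\mapsto D_m:=D_{\tau_m}$ is Borel. A belief system is a Markov kernel $(\Pi_m)_{m\in\R}$ from statements to $\supp\nu$. The {\em payoff function} of Player~1 is
\[
u(\theta):=\kappa\vee\sup_{m}D_m(\theta).
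\]

\begin{definition}
A pair of strategies and a belief system form a PBE if the following conditions hold.
\begin{itemize}
\item[\normalfont(A)] {\normalfont Rationality:} with probability one, the action of Player~1 yields $u(\theta)$; and for every $m$, the rule $\tau_m$ maximizes $\int\theta D_\tau(\theta)\,\Pi_m(d\theta)$.
\item[\normalfont(B)] {\normalfont Bayesian updating:} $\Pi_m$ is a version of the conditional law of $\theta$ given the high claim and the statement $m$.
\end{itemize}
The PBE is {\bf candid} if, almost surely on $\{\theta>0\}$, Player~1 makes the high claim and states $m=\theta$.
\end{definition}

The {\em game without statements} is obtained by allowing only one value of $m$. For a two-point distribution, this is the game of \cite{ET}.

\section{Filtering and optimal firing}\label{sec3}

Let $\varphi(z):=z+\sqrt{1+z^2}=e^{\arsinh z}$, so that $\varphi(-z)=1/\varphi(z)$ and $\varphi(z)^2-1=2z\varphi(z)$. For $a>0$ and $s\in\R$, define the {\em linear rule}
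\[
\tau_{a,s}:=\inf\{t\ge0: Z_t\le st-a\}.
\]
The Laplace transform of a Brownian passage time gives
\begin{equation}\label{linear}
D_{\tau_{a,s}}(\theta)=1-e^{-a\varphi(\theta-s)} .
\end{equation}
Our first lemma says that a linear rule discriminates best between two types that are placed symmetrically about its slope. It is a discounted, one-sided form of the optimality of the sequential probability ratio test \cite{WW}.

\begin{lemma}\label{holder}
Let $s\in\R$, $d>0$ and $q=\varphi(d)^2$. Every rule satisfies
\begin{equation}\label{twopoint}
1-D_\tau(s+d)\ge\big(1-D_\tau(s-d)\big)^q,
\end{equation}
with equality for the rules $\tau_{a,s}$. Moreover,
\begin{equation}\label{harnack}
D_\tau(\theta')\le e^{|\theta'-\theta|}D_\tau(\theta)\qquad\text{for all }\theta,\theta'\in\R,
\end{equation}
and $K:=\{D_\tau|_I:\tau\text{ is a rule}\}$ is a compact subset of $C(I)$.
\end{lemma}

\begin{proof}
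Under $\P_{s-d}$, the process $U_t=Z_t-st$ has drift $-d$, the density process of $\P_{s+d}$ is $L_t=e^{2dU_t}$, and $N_t=\exp(-U_t/\varphi(d)-t/2)$ is a martingale. Since $q-1=2d\varphi(d)$, we have
\[
e^{-t/2}=(e^{-t/2}L_t)^{1/q}N_t^{1-1/q}.
\]
H\"older's inequality on $\{\tau<\infty\}$ and optional sampling yield
$\E_{s-d}[e^{-\tau/2}]\le\E_{s+d}[e^{-\tau/2}]^{1/q}$, which is \eqref{twopoint}. Equality for $\tau_{a,s}$ follows from \eqref{linear}.

By \eqref{twopoint} and Bernoulli's inequality, $D_\tau(s+d)\le qD_\tau(s-d)\le e^{2d}D_\tau(s-d)$. This is \eqref{harnack} for $\theta'>\theta$, and the other case follows on replacing $Z$ by $-Z$. In particular, $K$ is equicontinuous.

It remains to see that $K$ is closed, cf.\ \cite{BC}. The survival processes $S_t=\P(\tau>t\mid Z)$ are the adapted, non-increasing, right-continuous processes with values in $[0,1]$. They form a bounded, closed and convex subset of $L^2(e^{-t/2}dt\otimes\P_0)$, which is therefore weakly compact. By \eqref{D}, $D_\tau(\theta)$ is the integral of $S$ against a fixed integrable function. Since $0\le S\le1$, it is weakly continuous in $S$, and the claim follows.
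\end{proof}

If Player~2 starts from the belief $\Pi$, then the posterior at time $t$ is proportional to $e^{\theta Z_t-\theta^2t/2}\Pi(d\theta)$. The payoff depends on $\Pi$ only through the signed measure $\theta\,\Pi(d\theta)$. We therefore consider finite signed measures $g=g^+-g^-$, where $g^+\ne0$ is a measure on $(0,\bar x]$ and $g^-$ is a measure on $[-\bar y,0]$, and we put
\[
V(g):=\sup_\tau\int D_\tau\,dg,\qquad g_{t,z}(d\theta):=e^{\theta z-\theta^2t/2}g(d\theta),\qquad G(t,z):=g_{t,z}(I).
\]
The function $G(t,\cdot)$ is strictly increasing. If $g^-\ne0$, it has a unique zero $b^0(t)$.

\begin{lemma}\label{stop}
The value $V(g)$ is attained by a unique rule $\tau_g$. If $g^-=0$, then $\tau_g=\infty$. If $g^-\neq 0$, then
\[
\tau_g=\inf\{t\ge0:Z_t\le b(t)\}
\]
for a Lipschitz function $b$ with $b^0-1\le b\le b^0$. In this case either $\tau_g=0$, or $D_{\tau_g}$ is strictly increasing with values in $(0,1)$.
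\end{lemma}

\begin{proof}
The case $g^-=0$ is clear, so let $g^-\ne0$. By \eqref{D}, $V(g)$ is the value under $\P_0$ of stopping the process $\frac12\int_0^te^{-t'/2}G(t',Z_{t'})\,dt'$. This process is continuous on $[0,\infty]$ and dominated by an integrable variable. For such a process, the first time that it meets its Snell envelope is the smallest optimal stopping time (see \cite[Appendix D]{KS}). Here this is the first time that $v(t,Z_t)=0$, where $v(t,z):=V(g_{t,z})$ is continuous and non-negative.

If $z>b^0(t)$, then $v(t,z)\ge G(t,z)>0$. By \eqref{harnack}, we have $D_\tau(\theta)\le e^\theta D_\tau(0)$ for $\theta\ge0$, and the reverse inequality for $\theta\le0$. Hence
\[
\int D_\tau\,dg_{t,z}\le D_\tau(0)\,G(t,z+1),
\]
and so $v(t,z)=0$ for $z\le b^0(t)-1$.

Let $M=\bar x\vee\bar y$. If $z'<z-M|t'-t|$, then $g_{t,z}-g_{t',z'}$ is a non-zero positive measure. If in addition $v(t,z)=0$, then every rule other than $0$ has a strictly negative payoff at $(t',z')$. It follows that $\{v=0\}=\{z\le b(t)\}$ for an $M$-Lipschitz function $b$, and that immediate stopping is the only optimal choice strictly below $b$. By the strong Markov property, an optimal stopping time is thus at most $\inf\{t:Z_t\le b(t)-\epsilon\}$ for every $\epsilon>0$. Since $b$ is Lipschitz, these times decrease almost surely to $\tau_g$ as $\epsilon\downarrow0$. This proves uniqueness among stopping times, and conditioning on the randomization extends it to all rules.

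Finally, let $b(0)<0$, and realize $Z$ for all drifts with the same Brownian motion. Raising the drift never advances $\tau_g$, and it strictly delays $\tau_g$ when this time is finite. Since that event has positive probability, the last assertion follows.
\end{proof}

\section{A pairwise PBE}\label{sec4}

In this section we assume that $\nu$ has a positive density $f\in C^1(I)$ with
\begin{equation}\label{cond}
\lambda\ge1\qquad\text{and}\qquad f'/f\le\lambda-1\ \text{ on }I .
\end{equation}
This is \eqref{cond0} in the new units. We look for an equilibrium in which the statement $x\in(0,\bar x]$ is made by the strong type $x$ and by a single weak type $-y(x)$, where $y$ is increasing and $y(0)=0$. Subsections~\ref{employer} and \ref{employee} each give one differential equation, and Subsection~\ref{verification} verifies the result.

\subsection{The employer's perspective}\label{employer}

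Write
\[
s=\frac{x-y}{2},\qquad d=\frac{x+y}{2},\qquad q=\varphi(d)^2,
\]
so that the two types are $s\pm d$. By Bayes' rule, the belief $\Pi_x$ gives $x$ and $-y$ weights proportional to $f(x)$ and $f(-y)y'$. Player~2 therefore maximizes
\begin{equation}\label{twopay}
D_\tau(x)-wD_\tau(-y),\qquad\text{where } w=\frac{yf(-y)y'}{xf(x)}.
\end{equation}
Let $a>0$ and put $\ell:=a/\varphi(d)$. Then $\tau_{a,s}$ gives the weak type the payoff $1-e^{-\ell}$, and $\ell(q-1)=2ad$.

With $\alpha=1-D_\tau(-y)$, Lemma~\ref{holder} bounds \eqref{twopay} by $1-\alpha^q-w(1-\alpha)$, with equality for $\tau_{a,s}$. This concave function of $\alpha$ is maximal at $e^{-\ell}$ if $w=qe^{-2ad}$. Consequently, $\tau_{a,s}$ is optimal provided that
\begin{equation}\label{ode1}
y\,f(-y)\,y'=x\,f(x)\,q\,e^{-2ad}.
\end{equation}
This is the threshold rule of \cite{ET}, written in terms of the revenues.

\subsection{The employee's perspective}\label{employee}

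Suppose that each statement $m\in(0,\bar x]$ is met by the rule $\tau_{a(m),s(m)}$. By \eqref{linear}, type $\theta$ ranks the statements according to
\[
F(m,\theta):=\log a(m)+\arsinh(\theta-s(m)).
\]
The first-order condition for $m=x$ is the same for the two types $s\pm d$, namely
\begin{equation}\label{ode2}
\frac{a'}{a}=\frac{s'}{\sqrt{1+d^2}} .
\end{equation}
When it holds,
\begin{equation}\label{global}
\partial_mF(m,\theta)=s'(m)\left(\frac{1}{\sqrt{1+d(m)^2}}-\frac1{\sqrt{1+(\theta-s(m))^2}}\right).
\end{equation}
To obtain maxima rather than minima we thus need $s'>0$, that is, $y'<1$. Finally, the last bluffer $-y(\bar x)$ should either be the weakest type of all or be indifferent to the low claim. This gives the boundary conditions
\begin{equation}\label{bc}
y(0)=0,\qquad \min\{\ell(\bar x)-\lambda,\ \bar y-y(\bar x)\}=0 .
\end{equation}

\begin{lemma}\label{ode}
Under \eqref{cond}, the problem \eqref{ode1}, \eqref{ode2}, \eqref{bc} has a solution $(y,a)$ that is continuous on $[0,\bar x]$ and $C^1$ on $(0,\bar x]$, for which $\ell$ is strictly decreasing and $0<y'<1$ on $(0,\bar x]$.
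\end{lemma}

\begin{proof}
We use the unknowns $\xi=y^2$ and $\zeta=\log(a\varphi(d))$, so that $\ell=e^\zeta/q$. Extend $f$ to the left of $-\bar y$ as a constant, and consider the initial value problem
\begin{equation}\label{ivp}
\xi'=2xA,\qquad \zeta'=\frac1{\sqrt{1+d^2}},\qquad \xi(0)=0,\quad\zeta(0)=\zeta_0,
\end{equation}
where $y=\sqrt{\xi^+}$ and
\[
A:=\frac{f(x)}{f(-y)}\,q\,e^{-(\ell\vee\lambda)(q-1)} .
\]
Since $s'+d'=1$, these equations coincide with \eqref{ode1} and \eqref{ode2} as long as $\ell\ge\lambda$ and $y\le\bar y$.

\medskip\noindent{\bf The initial value problem.}
By \eqref{cond},
\[
\log\frac{f(x)}{f(-y)}\le2d(\lambda-1)\le(\lambda-1)(q-1).
\]
Together with $\log q\le q-1$, this gives $0<A\le1$. By Peano's theorem, \eqref{ivp} has a solution on $[0,\bar x]$, and every solution satisfies
\begin{equation}\label{ylex}
0<y\le x\quad\text{and}\quad y'>0\qquad\text{on }(0,\bar x].
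\end{equation}
For $\zeta_0$ in a bounded set, $A$ is bounded below along solutions, so $y\ge\epsilon x$ for some $\epsilon>0$. The difference of two solutions therefore satisfies $|\Delta y|\le|\Delta\xi|/(2\epsilon x)$. Now $A$ is locally Lipschitz in $(y,\zeta)$, and $|\partial_y(1+d^2)^{-1/2}|\le x$ for $0\le y\le x$. Hence
\[
|\Delta\xi'|+|\Delta\zeta'|\le C(|\Delta\xi|+|\Delta\zeta|).
\]
By Gronwall's inequality, the solution is unique and depends continuously on $\zeta_0$.

\medskip\noindent{\bf The boundary condition.}
We have $(\log\ell)'=-y'/\sqrt{1+d^2}<0$. For $\zeta_0=\log\lambda$, the minimum in \eqref{bc} is therefore negative. As $\zeta_0\to\infty$, we have $\ell\ge e^{\zeta_0}/\varphi(\bar x)^2\to\infty$. Since $q\ge\varphi(x/2)^2>1$, it follows that $A\to0$ for each $x>0$, and $y(\bar x)\to0$ by bounded convergence. The minimum is thus positive for large $\zeta_0$, and it vanishes for some $\zeta_0$. For this choice, monotonicity gives $\ell\ge\lambda$ and $y\le\bar y$ throughout, so \eqref{ode1} and \eqref{ode2} hold.

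\medskip\noindent{\bf The bound $y'<1$.}
By \eqref{ode1}, the function
\[
R:=\log y'=\log\frac{xf(x)}{yf(-y)}+2\arsinh d-2ad
\]
is $C^1$ on $(0,\bar x]$. At a zero of $R$ we have $y'=d'=1$ and $s'=a'=0$. Using \eqref{cond}, \eqref{ylex} and $a=\ell\varphi(d)>\lambda$, we find at such a point that
\[
R'=\frac1x-\frac1y+\frac{f'(x)}{f(x)}+\frac{f'(-y)}{f(-y)}+\frac2{\sqrt{1+d^2}}-2a\le2\lambda-2a<0 .
\]
Hence, if $R(x_0)\ge0$ for some $x_0>0$, then $R>0$ on $(0,x_0)$. This gives $y(x_0)>x_0$, which contradicts \eqref{ylex}.
\end{proof}

\subsection{Verification of equilibrium}\label{verification}

Take $(y,a)$ from Lemma~\ref{ode}. For $x\in(0,\bar x]$, the types $x$ and $-y(x)$ make the high claim and state $x$. Types below $-y(\bar x)$ make the low claim. The action of type $0$ is immaterial. After a statement $x\in(0,\bar x]$, Player~2 holds the two-point belief of Subsection~\ref{employer} and uses the rule $\tau_{a(x),s(x)}$. After any other statement, Player~2 believes that the type is $-\bar y$ and does not hire.

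\begin{theorem}\label{main}
Assume \eqref{ass}, and that $\nu$ has a positive density $f\in C^1(I)$ satisfying \eqref{cond}. Then the strategies and beliefs above form a candid PBE with the following properties.
\begin{itemize}
\item[(a)] The functions $y$, $s$ and $a$ are strictly increasing.
\item[(b)] Every type other than $0$ and $-y(\bar x)$ has a unique optimal action, and Player~2 has a unique optimal response to every statement.
\item[(c)] In every candid PBE, the action and the firing time are almost surely the ones prescribed above.
\end{itemize}
\end{theorem}

\begin{proof}
The beliefs satisfy Bayes' rule by construction. Part (a) follows from $0<y'<1$ and \eqref{ode2}.

\medskip\noindent{\bf Optimality for Player~2.}
After $x\in(0,\bar x]$, the prescribed rule is optimal by \eqref{ode1}, and it is the only optimal rule by Lemma~\ref{stop}. After any other statement, every rule except $0$ gives a negative payoff.

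\medskip\noindent{\bf Optimality for Player~1.}
Since $s'>0$, the derivative \eqref{global} is positive if $\theta\notin[-y(m),m]$ and negative if $\theta\in(-y(m),m)$. These intervals expand strictly in both directions as $m$ increases. Hence both $F(\cdot,x)$ and $F(\cdot,-y(x))$ have their unique maximum at $m=x$. The resulting payoffs satisfy
\[
1-e^{-\ell(x)q(x)}>1-e^{-\ell(x)}\ge1-e^{-\lambda}=\kappa,
\]
and the second inequality is strict for $x<\bar x$.

If there are types $\theta<-y(\bar x)$, then $\ell(\bar x)=\lambda$ by \eqref{bc}. The best statement for such a type is $\bar x$, which yields $D_{\bar x}(\theta)<D_{\bar x}(-y(\bar x))=\kappa$. The low claim is thus strictly optimal. This proves the equilibrium property and (b).

\medskip\noindent{\bf Uniqueness.}
We use Lemma~\ref{char} and Theorem~\ref{unique} below, whose proofs do not depend on this section. By these results, any candid PBE has the payoff function found above, and the statement that is made is almost surely met by the rule prescribed above. The action taken is therefore almost surely optimal also in the present equilibrium, and (c) follows from (b).
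\end{proof}

\begin{remark}
In the original units, suppose that the capacity $\mu^+$ is stated, and let $\mu^-<c_1$ be the capacity of its imitator. Then the employee is fired as soon as
\[
X_t\le\frac{\mu^++\mu^-}{2}\,t-\frac{\sigma a}{\sqrt{2r}} .
\]
By (a), a larger statement raises both the required rate of output and the initial allowance. The best employees accept this because they can meet the rate. The weakest bluffers accept it because they would miss every rate on offer, and care mainly about the allowance.
\end{remark}

\begin{remark}
By \eqref{twopoint}, the increase of $\log(-\log(1-u))$ between two types is at most $2\arsinh(|\theta-\theta'|/2)$, and the paired types attain this bound. The bound is a concave function of the distance, which explains the resemblance to the nested transport plans of \cite{McC}.
\end{remark}

\section{Extensions}\label{sec5}

From now on only \eqref{ass} is assumed. Define measures $\nu^+(dx):=x\,\nu(dx)$ on $(0,\bar x]$ and $\nu^-(d\theta):=|\theta|\,\nu(d\theta)$ on $[-\bar y,0)$. The phrase ``almost every $x$'' refers to $\nu^+$. Let $\mathcal A$ be the set of kernels $\pi=(\pi_x)_{x\in(0,\bar x]}$ of finite measures on $[-\bar y,0]$ such that
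\[
\bar\pi:=\int\pi_x\,\nu^+(dx)\le\nu^- .
\]
The measure $\pi_x$ will describe the imitators of $x$, weighted by the loss they cause. Its total mass is denoted by $|\pi_x|$.

\begin{lemma}\label{char}
In a candid PBE, the law of the statement is absolutely continuous with respect to $\nu^+$, and there is $\pi\in\mathcal A$ such that
\begin{itemize}
\item[(E1)] $\tau_x=\tau_{\delta_x-\pi_x}$ for almost every $x$;
\item[(E2)] for almost every $x$, the equality $D_x=u$ holds at $x$ and $\pi_x$-almost everywhere;
\item[(E3)] $\bar\pi=\nu^-$ on $\{u>\kappa\}$.
\end{itemize}
Conversely, let $\pi\in\mathcal A$ and a strategy of Player~2 satisfy (E1)--(E3). Then the strategy is part of a candid PBE once $\tau_m$ is set to $0$ on a suitable $\nu^+$-null set.
\end{lemma}

\begin{proof}
Let $Q(dm,d\theta)$ be the joint law of the statement and the type, restricted to weak types who make the high claim. A statement in a $\nu^+$-null set almost surely reveals a weak type. It is then met by $\tau=0$ and yields $0<\kappa$, so such statements have probability zero. We may thus write
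\begin{equation}\label{Q}
|\theta|\,Q(dx,d\theta)=\nu^+(dx)\,\pi_x(d\theta)
\end{equation}
with $\pi\in\mathcal A$. For almost every $x$, Bayes' rule makes $\Pi_x$ proportional to $x^{-1}\delta_x+|\theta|^{-1}\pi_x(d\theta)$. Hence $\theta\,\Pi_x(d\theta)$ is a positive multiple of $\delta_x-\pi_x$, and (E1) follows from Lemma~\ref{stop}. Conditions (E2) and (E3) express that the high and the low claims, respectively, are optimal for those who make them.

Conversely, define $Q$ by \eqref{Q}. Its second marginal is at most $\nu$, and we let the remaining weak types make the low claim. Use the beliefs $\Pi_x$ above wherever they are well-defined probability measures on $\supp\nu\setminus\{0\}$ and (E1) holds. On the remaining null set, use the belief $\delta_{-\bar y}$ and the rule $0$. This change makes no deviation more attractive, so we obtain a candid PBE.
\end{proof}

\subsection{Existence for general distributions}\label{subexist}

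\begin{theorem}\label{exist}
Under \eqref{ass}, there is a candid PBE in which Player~2 does not randomize.
\end{theorem}

\begin{proof}
For $\pi\in\mathcal A$ and a Borel map $x\mapsto D_x\in K$, put
\[
B(D,\pi):=\iint(D_x(\theta)-\kappa)\,\pi_x(d\theta)\,\nu^+(dx),\qquad
\Gamma(D,\pi):=\int D_x(x)\,\nu^+(dx)-B(D,\pi).
\]
Let $D^\pi_x$ be the duration function of $\tau_{\delta_x-\pi_x}$. It is the unique maximizer of a jointly continuous function over the compact set $K$. It therefore depends continuously on $(x,\pi_x)$, with the weak topology for $\pi_x$. In particular, $D^\pi$ is Borel, and
\[
J(\pi):=\sup_D\Gamma(D,\pi)=\Gamma(D^\pi,\pi)=\int\big(V(\delta_x-\pi_x)+\kappa|\pi_x|\big)\,\nu^+(dx).
\]

\medskip\noindent{\bf A minimizer of $J$.}
Since $V\ge0$ and $V(\delta_x)=1$, replacing $\pi_x$ by $0$ wherever $|\pi_x|>1/\kappa$ does not increase $J$. We may thus restrict attention to the measures $\nu^+(dx)\pi_x(d\theta)$ whose marginals are bounded by $\nu^+/\kappa$ and $\nu^-$. These form a weakly compact set. Each $B(D,\cdot)$ is continuous on this set, because $x\mapsto D_x$ can be approximated in $L^1(\nu^+;C(I))$ by continuous maps, and the first marginals are bounded by $\nu^+/\kappa$. Hence $J$ is lower semicontinuous there, and it has a minimizer $\pi$ over $\mathcal A$. Write $D=D^\pi$.

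Let $\pi'\in\mathcal A$, $\pi^\epsilon=(1-\epsilon)\pi+\epsilon\pi'$ and $D^\epsilon=D^{\pi^\epsilon}$. Then
\[
0\le J(\pi^\epsilon)-J(\pi)\le\Gamma(D^\epsilon,\pi^\epsilon)-\Gamma(D^\epsilon,\pi)
=\epsilon\big(B(D^\epsilon,\pi)-B(D^\epsilon,\pi')\big).
\]
Since $D^\epsilon_x\to D_x$ in $C(I)$ as $\epsilon\downarrow0$, bounded convergence gives
\begin{equation}\label{vi}
B(D,\pi')\le B(D,\pi)\qquad\text{for all }\pi'\in\mathcal A .
\end{equation}

Let $K_0\subseteq K$ be the support of the image of $\nu^+$ under $x\mapsto D_x$. Put $\tau_x=\tau_{\delta_x-\pi_x}$ if $D_x\in K_0$, which holds for almost every $x$, and use the rule $0$ after all other statements. Then (E1) holds, and $u=\kappa\vee\max_{H\in K_0}H$.

\medskip\noindent{\bf The weak types.}
Given $\epsilon>0$, let $H_1,\dots,H_n\in K_0$ be an $\epsilon$-net of $K_0$. The sets $A_j=\{x:\|D_x-H_j\|_\infty<\epsilon\}$ have positive $\nu^+$-measure. Partition $\{\theta\in[-\bar y,0):u(\theta)>\kappa\}$ into Borel sets $I_j$ such that $H_j\ge u-\epsilon$ on $I_j$, and put
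\[
\pi'_x:=\sum_{j=1}^n\frac{\mathbf 1_{A_j}(x)}{\nu^+(A_j)}\;\nu^-|_{I_j}.
\]
Then $\pi'\in\mathcal A$ and $B(D,\pi')\ge\int(u-\kappa-2\epsilon)\,d\nu^-$. Letting $\epsilon\downarrow0$ and using \eqref{vi}, we obtain
\[
\int(u-\kappa)\,d\nu^-\le B(D,\pi)\le\int(u-\kappa)\,d\bar\pi\le\int(u-\kappa)\,d\nu^- .
\]
Equality in the last step gives (E3). Equality in the middle step shows that $D_x=u$ holds $\pi_x$-almost everywhere, for almost every $x$.

\medskip\noindent{\bf The strong types.}
Fix such an $x$ with $D_x\in K_0$. Let $H$ be an element of $K_0$ or the constant $\kappa$. The latter belongs to $K$, since Player~2 can hire with probability $\kappa$ and never fire. By the optimality of $\tau_x$,
\[
H(x)-D_x(x)\le\int(H-D_x)\,d\pi_x=\int(H-u)\,d\pi_x\le0 .
\]
Thus $D_x(x)=u(x)$. This completes (E2), and Lemma~\ref{char} applies.
\end{proof}

\begin{remark}
If there is only one weak type $-y$, the equilibrium is explicit for every distribution of the strong types. Define $s$, $d$ and $q$ from $x$ and $y$ as in Subsection~\ref{employer}, and let $\ell$ be the smallest number in $[\lambda,\infty)$ with
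\[
\int qe^{-\ell(q-1)}\,\nu^+(dx)\le y\,\nu(\{-y\}).
\]
Take $\pi_x=qe^{-\ell(q-1)}\delta_{-y}$ and $\tau_x=\tau_{\ell\varphi(d),s}$. All these rules give the weak type $1-e^{-\ell}$, so by \eqref{twopoint} each strong type does best under its own rule, and (E1)--(E3) hold. With a single strong type, this is the equilibrium constructed in \cite{ET}.
\end{remark}

\subsection{Uniqueness and strict incentives}\label{subunique}

Fix a candid PBE, with $\pi$ as in Lemma~\ref{char}. By (E1), (E2) and Lemma~\ref{stop}, for almost every $x$ we have
\begin{equation}\label{key}
D_\tau(x)-u(x)\le\int(D_\tau-u)\,d\pi_x\quad\text{for all rules }\tau,\text{ with equality only for }\tau=\tau_x .
\end{equation}

\begin{theorem}\label{unique}
Assume \eqref{ass}, and let $u$ be the payoff function of a candid PBE. Let $\mathcal R$ be any non-empty family of rules, and put $\tilde u=\kappa\vee\sup_{\tau\in\mathcal R}D_\tau$. Then
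\begin{equation}\label{extremal}
\int\theta\,\tilde u(\theta)\,\nu(d\theta)\le\int\theta\,u(\theta)\,\nu(d\theta),
\end{equation}
with equality only if $\tilde u=u$ on $\supp\nu$. Moreover, all candid PBEs have the same payoff function on $\supp\nu$, and any two of them use the same rule $\tau_x$ for almost every $x$.
\end{theorem}

\begin{proof}
Since $K$ is compact and contains the constant $\kappa$, there is for every $x$ a rule $\tilde\tau_x$ with $D_{\tilde\tau_x}\le\tilde u$ on $I$ and $D_{\tilde\tau_x}(x)=\tilde u(x)$. By \eqref{key},
\begin{equation}\label{chain}
\tilde u(x)-u(x)\le\int(D_{\tilde\tau_x}-u)\,d\pi_x\le\int(\tilde u-u)\,d\pi_x .
\end{equation}
By (E3), the measure $\nu^--\bar\pi$ is carried by $\{u=\kappa\}$, where $\tilde u\ge u$. Integrating the outer terms of \eqref{chain} therefore gives
\[
\int(\tilde u-u)\,d\nu^+\le\int(\tilde u-u)\,d\bar\pi\le\int(\tilde u-u)\,d\nu^-,
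\]
which is \eqref{extremal}.

Suppose that equality holds. Then $\tilde u=u$ almost everywhere for $\nu^--\bar\pi$, and both steps in \eqref{chain} are equalities for almost every $x$. For such $x$ we get $\tilde\tau_x=\tau_x$, and hence $\tilde u=u$ at $x$ and $\pi_x$-almost everywhere. Thus $\tilde u=u$ holds $\nu$-almost everywhere. Both functions are continuous by the equicontinuity of $K$, so they agree on $\supp\nu$.

If $\tilde u$ comes from a second candid PBE, then equality holds in \eqref{extremal} by symmetry. By (E2), we may take $\tilde\tau_x$ to be the rule of that PBE for almost every $x$, and the last assertion follows.
\end{proof}

\begin{remark}
Theorem~\ref{unique} singles out the candid payoff as the only equilibrium payoff that maximizes $\E[\theta u(\theta)]$. If the low claim is not used, this quantity is proportional to the employer's profit, and the proof does not need $\tilde u\ge\kappa$. An employer who must pay $c_1$ then gains nothing by committing to a menu of firing rules, in agreement with \cite{BDL} and \cite{Ha}.
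\end{remark}

Truthful statements would be of little interest if they were all met by the same rule. In Theorem~\ref{main} they are all met by different rules. The next result gives a criterion that involves only the support of $\nu$.

\begin{theorem}\label{strict}
Assume \eqref{ass}, and consider a candid PBE. For all $x$ and $x'$ in a set of full $\nu^+$-measure,
\[
D_{x'}(x)<D_x(x)\qquad\text{unless $x-x'$ is a difference of two points of }\supp\nu^- .
\]
In particular, suppose that $\nu$ has finite support, and that no distance between two distinct strong types equals a distance between two weak types. Then every strong type strictly prefers its own statement to that of any other strong type.
\end{theorem}

\begin{proof}
Consider those $x$ for which (E1) and (E2) hold and $\supp\pi_x\subseteq\supp\nu^-$. For these, $\tau_x\ne0$, since $D_x(x)\ge\kappa$. Also $\pi_x\neq0$. Indeed, otherwise $\tau_x=\infty$ and $u\equiv1$. By (E3) there would then be another such point $x''$ with $\pi_{x''}\ne0$ and $D_{x''}(x'')=1$, contrary to Lemma~\ref{stop}. Hence $\tau_x$ is the passage time of a continuous boundary $b_x$ with $b_x(0)<0$.

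Let $\theta_x=\max\supp\pi_x$. For $g=\delta_x-\pi_x$, the sign of $G(t,st)$ is that of
\[
1-\int\exp\Big\{t(x-\theta)\Big(\frac{x+\theta}2-s\Big)\Big\}\,\pi_x(d\theta).
\]
As $t\to\infty$, this tends to $1$ if $s>(x+\theta_x)/2$, and to $-\infty$ if $s<(x+\theta_x)/2$. By Lemma~\ref{stop}, it follows that $b_x(t)/t\to(x+\theta_x)/2$.

Now suppose that $D_{x'}(x)\ge D_x(x)$. Since $D_{x'}\le u$, \eqref{key} forces $\tau_{x'}=\tau_x$. This implies $b_x=b_{x'}$. Indeed, if for instance $b_x(t)<b_{x'}(t)$ for some $t>0$, then with positive probability $Z$ stays above $b_x$ on $[0,t]$ and ends below $b_{x'}(t)$. Comparing the asymptotic slopes gives $x-x'=\theta_{x'}-\theta_x$.
\end{proof}

\subsection{Comparison with the game without statements}

A strong type $x$ whose capacity were known would never be fired, and would receive the payoff $1$. We therefore call $1-u(x)$ its {\em loss}.

\begin{theorem}\label{value}
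Assume \eqref{ass}.
\begin{itemize}
\item[(a)] In a candid PBE, $1-u(x)\le(1-\kappa)^{1+x^2}$ for every $x>0$ in $\supp\nu$.
\item[(b)] Suppose that $\bar x,\bar y\ge1$, and that $\nu$ has a density $f$ on $I$ with $\sup f\le\Lambda\inf f$. Then, in every PBE of the game without statements,
\[
1-u(x)\ge e^{-C(1+x)}\qquad\text{for all }x\in(0,\bar x],
\]
where $C$ depends only on $\kappa$ and $\Lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $\tau=\tau_{a,x/2}$ with $a=\lambda\varphi(x/2)$. By \eqref{linear}, $D_\tau\le D_\tau(0)=\kappa\le u$ on $[-\bar y,0]$. For almost every $x$, \eqref{key} therefore gives
\[
1-u(x)\le1-D_\tau(x)=e^{-\lambda\varphi(x/2)^2}\le e^{-\lambda(1+x^2)} .
\]
The claim follows by the continuity of $u$.

(b) Let $\tau$ be the response to the high claim and $D=D_\tau$, so that $u=\kappa\vee D$. If the high claim has probability zero, then $u\equiv\kappa$, and any $C\ge\lambda$ will do. Otherwise $\tau\ne0$, so some strong types make the high claim. So do some weak types, since otherwise $\tau=\infty$ and they would deviate. By Lemma~\ref{stop}, $D$ is strictly increasing. Up to a null set, the high claim is thus made by the types in $(-\eta,\bar x]$ for some $\eta\in(0,\bar y]$, and $D(-\eta)=\kappa$ if $\eta<\bar y$. Moreover, $\tau=\tau_g$ with $g(d\theta)=\theta f(\theta)\mathbf 1_{(-\eta,\bar x]}(\theta)\,d\theta$. Let $b$ be its boundary, and write $f_0=\inf f$.

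We first bound $\eta$ from below. Choose $T$, depending only on $\kappa$, so large that the rule $\tau'=T\wedge\tau_{T,0}$ satisfies $D_{\tau'}(-1)>\kappa$. Put $\eta_0=\Lambda^{-1/2}e^{-5T/4}<1$. If $\eta<\eta_0$, then for $t\le T$,
\[
G(t,-T)\ge\frac{f_0}2\big(e^{-3T/2}-\Lambda e^{T}\eta^2\big)>0 .
\]
Hence $b\le b^0<-T$ on $[0,T]$, so $\tau\ge\tau'$ and $D(-\eta)\ge D(-1)>\kappa$. Since $\eta<\bar y$, this is a contradiction. Thus $\eta\ge\eta_0$.

It follows that for $t\le1$ and $z>0$,
\[
G(t,-z)\le f_0\Big(\frac{\Lambda}{z^2}-\frac{e^{-1/2}\eta_0^2}{2}\Big).
\]
Fix $z$, depending only on $\kappa$ and $\Lambda$, for which the right-hand side is negative. By Lemma~\ref{stop}, $b\ge-z-1$ on $[0,1]$. Taking $t=1/(1+x)$, and writing $\Phi$ for the standard normal distribution function, we obtain
\[
1-D(x)\ge e^{-1/2}\,\P_x(Z_t\le-z-1)\ge e^{-1/2}\,\Phi\big(-(z+2)\sqrt{1+x}\,\big)\ge e^{-C(1+x)}
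\]
for a suitable $C\ge\lambda$. Since $1-u=\min\{e^{-\lambda},1-D\}$, the proof is complete.
\end{proof}

To interpret the theorem, fix the salaries, the discount rate and a density of $\mu$ that is bounded above and below, and let $\sigma\to0$. The constant $\Lambda$ does not depend on $\sigma$, and $x=(\mu-c_1)/(\sigma\sqrt{2r})$. An employee of fixed capacity $\mu>c_1$ therefore loses at least $e^{-C'/\sigma}$ in every equilibrium without statements, for some constant $C'$. In the candid equilibrium, the same employee loses at most $\exp\{-\lambda(\mu-c_1)^2/(2r\sigma^2)\}$.

\begin{remark}
Condition \eqref{cond} is sufficient for the pairwise structure, and we do not claim that it is necessary. When it fails, the candid equilibrium still exists and its payoffs are unique, but we have not determined for which densities each statement has a single imitator.
\end{remark}

\end{document}
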